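# The Quadratic Price of ℓ∞ Robustness: Tight Generalization Analysis for Adversarial Vision Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust Vision Transformer (ViT) is judged by its worst-case loss. The generalization bound of Jiang et al. controls only a surrogate of this loss, and its complexity term grows like $(m+\sqrt{md})^L$ for $L$ layers and $m$ tokens of dimension $d$. We analyze the exact $\ell_\infty$ adversarial loss of the same spectrally constrained model. For activations that are smooth at the origin, such as GELU, its Rademacher complexity at budget $\epsilon$ is at most

$$\sqrt{d/n}+\epsilon^2d\,\min\{1,d/\sqrt n\},$$

up to logarithms and a factor depending on the depth, norms and margin. We prove a matching lower bound using probabilistically checkable proofs. The sample complexity of uniform convergence therefore has a threshold at margin $\gamma\asymp\epsilon^2d$: it is $\widetilde O(d/\gamma^2)$ above the threshold and $\widetilde\Omega(d^2)$ below it. We also show that the upper bound fails for ReLU, and that Euclidean attacks have no such threshold.

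## 1 Introduction

ViTs are vulnerable to small input perturbations, and adversarial training is the usual defense. Its statistical guarantee depends on how quickly the worst-case training loss approaches the worst-case population loss.

Jiang et al. study this question for $L$-layer ViTs with bounded spectral norms. Their main result, Theorem 4.8, subtracts an input-independent correction $\Lambda$ from the clean margin and bounds the complexity of the resulting surrogate. One can instead treat the exact loss by covering the weights, as Xiao et al. [2022] do for feedforward networks. This gives the parameter-counting rate $d/\sqrt n$, however small the attack is. Neither approach identifies the statistical cost of the adversary.

The difficulty is that the optimal perturbation depends on the weights. Two networks that agree on a sample may still be attacked in different ways. We address this by converting an attack on one network into an attack on another. Our contributions are as follows.

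- We bound the complexity of the exact adversarial loss. The adversary contributes a term **quadratic** in $\epsilon$, and the sequence length enters only logarithmically.
- We prove that the dependence on $n$, $d$ and $\epsilon$ is optimal up to logarithms. A single attention layer on two tokens can robustly shatter $d^2/\operatorname{polylog}d$ inputs, with constant norms and constant margin.
- We show that the activation and the threat model both matter. For ReLU the cost is at least linear in $\epsilon$. For Euclidean attacks, $O(d\log d)$ samples suffice at every fixed margin and sequence length.

| Reference | Loss | Complexity term |
|---|---|---|
| [Edelman et al., 2022] | clean | $d/\sqrt n$ |
| [Trauger and Tewari, 2024] | clean | $d^{3/2}/\sqrt n$ |
| [Sakai and Imaizumi, 2026] | clean | $d/\sqrt n$ |
| [Jiang et al., Theorem 4.8] | surrogate | $K(m+\sqrt{md})^L/\sqrt n$ |
| Weight covering, as in [Xiao et al., 2022] | exact adversarial | $d/\sqrt n$ |
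| **This paper (tight)** | **exact adversarial** | $\sqrt{d/n}+\epsilon^2d\min\{1,d/\sqrt n\}$ |

Table 1: Rates under spectral constraints, at fixed depth, norms and margin, without logarithms. $K$ is the number of classes. The first three rows follow the comparison in [Sakai and Imaizumi, 2026]. The fourth omits $\ell_1$-type norms of the first value matrix. The last uses Assumption 3.1.

## 2 Related Work

### 2.1 Adversarial Generalization

Yin et al. [2019] and Awasthi et al. [2020] bound the adversarial Rademacher complexity of linear and shallow models. For linear classes with bounded Euclidean norm, the cost is of order $\epsilon\sqrt{d/n}$, which is dimension-free when $\epsilon\sqrt d$ is constant. Our lower bound is nearly $d/\sqrt n$ in that regime, for $n\ge d^2$.

For deep networks, Mustafa et al. [2022] cover the perturbation set and Xiao et al. [2022] cover the weights. Xiao et al. [2024] use entrywise $\ell_1$ norms, which are at least $d$ for orthogonal matrices.

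Awasthi et al. [2019] and Ataei [2026] connect $\ell_\infty$ attacks with quadratic optimization over a cube to prove computational hardness. We use the same connection for a statistical lower bound.

### 2.2 Theoretical Analysis of Transformers

Norm-based bounds for clean Transformer losses were proved by Edelman et al. [2022] and made independent of $m$ by Trauger and Tewari [2024]. Li et al. [2026] obtain fast excess-risk rates. Sakai and Imaizumi [2026] adapt the bounds to the spectra of the weights.

For feedforward networks, the benefit of smooth activations was shown by Daniely and Granot [2019], Vardi et al. [2022], and Magen and Shamir [2023]. Our bound at $\epsilon=0$ is in the spirit of those results, and our focus is the adversary. Describing a network by random samples and medians is an idea we take from Daniely and Granot. We also use Maurey's sampling argument, as in [Bartlett et al., 2017].

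## 3 Problem Formulation

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $e_k$ for a standard basis vector, and $(\cdot)_+$ for the coordinatewise positive part. Tokens are column vectors. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Preliminaries.** We use the multi-layer model of Jiang et al. Let $\Pi(v)=v/\max\{1,\|v\|\}$. A block maps tokens $h_1,\dots,h_m\in\mathbb R^d$ to

$$h_t^{+}=\Pi\Big(W_C\,\sigma\Big(\Pi\Big(\sigma\Big(W_V\sum_s p_{ts}h_s\Big)\Big)\Big)\Big),\qquad p_{ts}=\frac{\exp(h_t^\top W_{QK}h_s)}{\sum_r\exp(h_t^\top W_{QK}h_r)}.$$

The network applies $L$ blocks to $X=(x_1,\dots,x_m)$ and outputs $f_\theta(X)=w^\top h_1^{(L)}\in\mathbb R^K$. We take $2\le K\le d$, padding with zeros if needed. The class $\mathcal G$ consists of all networks whose weight matrices, including $w$, have spectral norm at most $B$, where $B\ge2$. The activation is $B$-Lipschitz with $\sigma(0)=0$.

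We normalize so that

$$\|x_t\|\le\tfrac12,\qquad \rho:=\epsilon\sqrt d\le\tfrac12 .$$

Any bounded inputs and budget can be rescaled to this form, with the scale absorbed in the first block's weights.

**Assumption 3.1.** *The derivative $\alpha=\sigma'(0)$ exists, and $|\sigma'(u)-\alpha|\le B|u|$ for almost every $u$.*

This holds for GELU, SiLU and tanh. It is our only additional assumption for the upper bounds, and it is in force except in Proposition 4.8.

Let $M(v,y)=v_y-\max_{j\ne y}v_j$. The *robust margin* is

$$\mu_\theta(X,y)=\min_{\|z_t\|_\infty\le\epsilon\ \forall t}M\big(f_\theta(X+Z),y\big).$$

The exact adversarial ramp loss is $\widetilde\ell=\min\{1,(1-\mu_\theta/\gamma)_+\}$. For an i.i.d. sample $S=((X^i,y^i))_{i\le n}$, set

$$R(\theta)=\mathbb P\{\mu_\theta(X,y)\le0\},\qquad R_{n,\gamma}(\theta)=\frac1n\sum_{i}\mathbb 1\{\mu_\theta(X^i,y^i)<\gamma\}.$$

**Definition 3.2.** *With independent uniform signs $\xi_i$, let $\mathfrak R_S(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_i\xi_ih(X^i,y^i)$. Let $\mathcal N(r)$ be the least integer such that, on any $2n$ labelled inputs, the class $\{\mu_\theta\}$ has a sup-norm $r$-cover of that size.*

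Since $|\mu_\theta|\le2B$, we have $\mathcal N(r)=1$ for $r\ge2B$. We use three standard results.

**Lemma 3.3.** *Fix $\gamma>0$ and $\delta\in(0,1)$.*

*(a) [Yin et al., 2019] With probability at least $1-\delta$, for all $\theta$,*
$$R(\theta)\le R_{n,\gamma}(\theta)+2\mathfrak R_S(\widetilde\ell\circ\mathcal G)+3\sqrt{\log(2/\delta)/(2n)}.$$

*(b) (Contraction and Dudley's integral [Ledoux and Talagrand, 1991; Bartlett et al., 2017].) For every $a>0$,*
$$\gamma\,\mathfrak R_S(\widetilde\ell\circ\mathcal G)\le4a+\frac{12}{\sqrt n}\int_a^\infty\sqrt{\log\mathcal N(r)}\,dr.$$

*(c) [Anthony and Bartlett, 1999, Theorem 10.1] With probability at least $1-\delta$, for all $\theta$,*
$$R(\theta)\le R_{n,\gamma}(\theta)+\sqrt{8\log\big(2\mathcal N(\gamma/2)/\delta\big)/n}.$$

## 4 Main Results

### 4.1 Adversarial Generalization Analysis for Multi-Layer ViTs

We first show that the output of a ViT is determined, in a stable way, by an array of inner products.

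Let $U_1,\dots,U_{2L+1}$ be the matrices $W_V^{(1)},W_C^{(1)},\dots,W_V^{(L)},W_C^{(L)},w^\top$, each divided by $B$ and padded to size $d\times d$. Let $\mathcal P$ contain the products $U_j\cdots U_{i+1}$ for $0\le i\le j\le2L+1$, together with each such product multiplied on the left by one matrix $W_{QK}^{(l)}/B$. Put

$$\mathcal A=\{P_1^\top P_2:P_1,P_2\in\mathcal P\},\qquad \nu=|\mathcal A|=O(L^6).$$

We regard these products as formal expressions that can be evaluated at any $\theta$. The family $\mathcal A$ contains the identity and is closed under transposition. Its members have norm at most one.

The *atoms* of $X$ are $x_1,\dots,x_m,e_1,\dots,e_d$. The *profile* $\mathsf G(\theta,X)$ is the array of numbers $u^\top Av$, indexed by $A\in\mathcal A$ and atoms $u,v$.

**Lemma 4.1.** *Let $\Gamma=B^{82L}$. If all tokens of $X$ and $X'$ lie in the unit ball, then*
$$\|f_\theta(X)-f_{\theta'}(X')\|_\infty\le\Gamma\,\|\mathsf G(\theta,X)-\mathsf G(\theta',X')\|_\infty .$$

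**Remark 4.2.** A perturbation changes the profile by terms linear in $Z$ and by terms $z_t^\top Az_s$ of size at most $\rho^2$. The attainable linear terms form a convex set whose support function is an $\ell_1$ norm. A few sampled matrix rows estimate that norm. Hence attacks can be transferred between networks with the same short description, at a cost of order $\rho^2$.

**Lemma 4.3.** *There is $\Gamma_1=B^{O(L)}$ such that:*

*(i) $\log\mathcal N(r)\le\Gamma_1d^2\log(2+1/r)$ for all $r>0$;*

*(ii) $\log\mathcal N(r)\le\Gamma_1\,d\log^2(nmd)/r^2$ for all $r\ge\max\{\Gamma_1\epsilon^2d,\,1/n\}$.*

Part (i) is the usual weight covering. Part (ii) is the new estimate, and it yields our main theorem.

**Theorem 4.4.** *Fix $\gamma>0$. With probability at least $1-\delta$, every network in $\mathcal G$ satisfies*
$$R(\theta)\le R_{n,\gamma}(\theta)+2\mathfrak R_S(\widetilde\ell\circ\mathcal G)+3\sqrt{\frac{\log(2/\delta)}{2n}},$$
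*where, for every sample,*
$$\mathfrak R_S(\widetilde\ell\circ\mathcal G)\le\frac{B^{CL}\log^2(nmd)}{\gamma}\left(\sqrt{\frac dn}+\epsilon^2d\,\min\Big\{1,\frac d{\sqrt n}\Big\}\right).\tag{1}$$
*If $\gamma\ge B^{CL}\epsilon^2d$, then with probability at least $1-\delta$, every network in $\mathcal G$ satisfies*
$$R(\theta)\le R_{n,\gamma}(\theta)+\frac{B^{CL}\log(nmd)}{\gamma}\sqrt{\frac dn}+\sqrt{\frac{8\log(2/\delta)}n}.\tag{2}$$

**Remark 4.5.** The proofs are in Appendix A. Any valid correction $\Lambda$ satisfies $\mu_\theta\ge M-\Lambda$, so $R_{n,\gamma}$ is never larger than the surrogate training error. The complexity term has no factor $K$, no power of $m$, and no power of $d$ that grows with depth. At fixed depth, norms and margin, (1) improves the rate $d/\sqrt n$ by a factor of at least $1/(d^{-1/2}+\rho^2)$, up to logarithms.

### 4.2 Matching Lower Bounds

**Theorem 4.6.** *Suppose that $u\sigma(u)\ge\alpha_0u^2$ on $[-1,1]$ for some $\alpha_0\in(0,1]$, and that $B\ge2\alpha_0^{-2}$. There are absolute constants $c_0,C_0>0$ such that the following hold for $d\ge C_0$, $0<\epsilon\le c_0/\sqrt d$, $\gamma\in(0,1]$, $L\ge1$ and even $m$.*

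*(a) For every $n$,*
$$\sup_S\mathfrak R_S(\widetilde\ell\circ\mathcal G)\ge c_0\min\Big\{1,\sqrt{\frac dn}\Big\}+\frac{\min\{1,2^L\epsilon^2d/\gamma\}}{\log^{C_0}d}\min\Big\{1,\frac d{\sqrt n}\Big\}.$$

*(b) Let $\gamma\le c_0\min\{1,2^L\epsilon^2d\}$. There is a distribution such that, for every sample of size $n\le d^2/\log^{C_0}d$ from it, some network has $R_{n,\gamma}(\theta)=0$ and $R(\theta)\ge1/2$.*

**Remark 4.7.** The proof is in Appendix B. The condition on $\sigma$ holds for GELU, SiLU and tanh. For fixed $L,B,\gamma$ in this range, the two theorems give

$$\sup_S\mathfrak R_S(\widetilde\ell\circ\mathcal G)=\widetilde\Theta\Big(\min\{1,\sqrt{d/n}\}+\epsilon^2d\min\{1,d/\sqrt n\}\Big).$$

Thus, for $n\ge d^2$, the adversary leaves the rate unchanged exactly when $\epsilon\lesssim d^{-3/4}$, up to logarithms. Part (b) shows that the margin condition in (2) has the right order in $\epsilon$ and $d$. Part (a) shows that the summary rate $\epsilon\sqrt{\log(d)/n}$ quoted by Jiang et al. cannot hold for the exact loss under spectral constraints alone.

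### 4.3 The Roles of the Activation and the Threat Model

**Proposition 4.8.** *Let $\sigma$ be ReLU and $L=m=1$. For $d,\epsilon,\gamma$ as in Theorem 4.6,*
$$\sup_S\mathfrak R_S(\widetilde\ell\circ\mathcal G)\ge\frac{\min\{1,\epsilon\sqrt d/\gamma\}}{\log^{C_0}d}\min\Big\{1,\frac d{\sqrt n}\Big\}.$$

At $\gamma=1$, $n=d^2$ and $\epsilon=d^{-3/4}$, this is $\widetilde\Omega(d^{-1/4})$, while (1) is $\widetilde O(d^{-1/2})$. So Assumption 3.1 cannot be dropped.

**Theorem 4.9.** *Define $R^{(2)}$ and $R^{(2)}_{n,\gamma}$ using the perturbations $\|z_t\|_2\le\rho$, where $\rho\le1/2$. For every $\gamma>0$ there is $C_*=C_*(m,L,B,\gamma)$ such that, with probability at least $1-\delta$, every network in $\mathcal G$ satisfies*
$$R^{(2)}(\theta)\le R^{(2)}_{n,\gamma}(\theta)+C_*\sqrt{\frac{d\log(nd)}n}+\sqrt{\frac{8\log(2/\delta)}n}.$$

**Remark 4.10.** The proofs are in Appendices B and C. Fix $m=2$, a small constant $\rho$, and a sufficiently small constant margin. Uniform convergence then requires $\widetilde\Omega(d^2)$ samples for the cube, but only $O(d\log d)$ for the Euclidean ball containing it.

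## 5 Conclusions

For spectrally constrained ViTs with activations such as GELU, we determined the exact $\ell_\infty$ adversarial Rademacher complexity in $n$, $d$ and $\epsilon$, up to logarithms. The first-order effect of an attack does not change the rate. Its second-order effect can expose nearly all $d^2$ degrees of freedom of an attention matrix.

The depth factor is exponential and not optimized, and $C_*$ grows rapidly with $m$ and $1/\gamma$. The model normalizes tokens to the unit ball, which differs from LayerNorm at scale $\sqrt d$. The lower bounds concern guarantees uniform over the class, and do not exclude better guarantees for particular algorithms.

## Appendix A: Proofs of the Upper Bounds

We use the dual Sudakov inequality of Pajor and Tomczak-Jaegermann [Ledoux and Talagrand, 1991, Section 3.3] in the following form.

**Fact A.** *Given $N$ linear functionals of norm at most one on a Euclidean space, the ball of radius $R$ can be partitioned into at most $\exp(CR^2\log(2N)/\eta^2)$ cells, on each of which every functional varies by at most $\eta$.*

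### A.1 Proof of Lemma 4.1

Let $\eta$ be the distance between the profiles. The network consists of $T=7L+1$ steps, each of which is a linear map, attention, activation or normalization. Let $h_t$ and $h_t'$ be the current states in the runs $(\theta,X)$ and $(\theta',X')$. Inputs to attention have norm at most $1$, and inputs to activations have norm at most $B$.

Write $\sigma(u)=\alpha u+\psi(u)$. Assumption 3.1 gives

$$|\psi(u)|\le Bu^2/2,\qquad|\psi(u)-\psi(v)|\le B(|u|+|v|)\,|u-v|.\tag{3}$$

**Expansion of the first run.** When $j$ linear steps have been performed, we maintain an expansion over the atoms $u$ of $X$,

$$h_t=\sum_{i=0}^j\sum_uc_{t,i,u}\,U_j\cdots U_{i+1}u,\tag{4}$$

starting from $h_t=x_t$. A linear step extends the products and multiplies the coefficients by $B$. Attention takes convex combinations of coefficient vectors. Normalization divides them by $\max\{1,\|h_t\|\}$. An activation multiplies them by $\alpha$ and adds $\sum_k\psi(h_{t,k})e_k$, whose coefficients have $\ell_1$ norm at most $B^3/2$ by (3). Hence every coefficient vector has $\ell_1$ norm at most $\kappa=B^{3T}$.

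Define $\hat h_t$ by evaluating (4) at $(\theta',X')$ with the *same coefficients*, and put $\zeta=\kappa^2\eta$. Both $h_t$ and $\hat h_t$ have norm at most $\kappa$. Expanding in profile entries gives

$$\big|\|h_t\|^2-\|\hat h_t\|^2\big|\le\zeta,\qquad|h_t^\top W_{QK}h_s-\hat h_t^\top W_{QK}'\hat h_s|\le B\zeta,\qquad\|h_t-\hat h_t\|_\infty\le\kappa\eta.\tag{5}$$

**Comparison with the second run.** Let $E=\max_t\|\hat h_t-h'_t\|$, which is initially zero. Assuming $E\le1$, we bound its value $E^+$ after one step.

- *Linear map.* Here $\hat h_t^+=W'\hat h_t$, so $E^+\le BE$.
- *Normalization.* Put $a=\max\{1,\|h_t\|\}$ and $b=\max\{1,\|\hat h_t\|\}$. Then $\|\hat h_t/a-\Pi(\hat h_t)\|\le|a-b|\le|a^2-b^2|\le\zeta$. Since $\Pi$ is $1$-Lipschitz, $E^+\le E+\zeta$.
- *Activation.* Here $\hat h_t^+-\sigma(\hat h_t)=\psi(h_t)-\psi(\hat h_t)$. By (3) and (5), its norm is at most $B\cdot2\kappa\cdot\kappa\eta$. So $E^+\le BE+2B\zeta$.
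- *Attention.* By (5), the logits of the two runs differ by at most $B\zeta+B(2E+E^2)$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, because its derivative in direction $v$ has entries $p_s(v_s-\langle p,v\rangle)$. Since $\hat h_t^+=\sum_sp_{ts}\hat h_s$, we get $E^+\le E+2B(\zeta+3E)$.

In every case $E^++\zeta\le8B(E+\zeta)\le B^4(E+\zeta)$.

If $B^{10T}\eta\le1$, induction keeps $E\le1$ and gives $E+\zeta\le B^{10T}\eta$ at the end. By (5), the scores then differ by at most $E+\kappa\eta\le B^{10T}\eta$. Otherwise they differ by at most $2B\le B^{10T+2}\eta$. Finally, $10T+2\le82L$. ∎

### A.2 Proof of Lemma 4.3

We may assume $r<2B$.

**(i)** For $\eta\le1$, the $3L+1$ normalized weight matrices have a joint spectral-norm $\eta$-net of size at most $(3/\eta)^{(3L+1)d^2}$. Each member of $\mathcal A$ has at most $4L+4$ factors. Passing to the net therefore changes the profile of every perturbed input by at most $(4L+4)\eta$. By Lemma 4.1, robust margins change by at most $(8L+8)\Gamma\eta$. Choose $\eta$ to make this equal to $r$.

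**(ii)** Fix $2n$ labelled inputs and $\eta\in[\rho^2,1]$ with $\eta>0$. For an input $X$ and coefficients $\lambda$ indexed by matrices $A\in\mathcal A$ and atoms $u$, define

$$H_{\theta,X}(\lambda)=\epsilon\,\Big\|\sum_{A,u}\lambda_{A,u}Au\Big\|_1,\qquad\|\lambda\|_1\le1.$$

We assign to each $\theta$ a record that approximately determines its clean profiles and these functions.

*Step 1: clean profiles.* The matrix $\mathbf A=[A]_{A\in\mathcal A}\in\mathbb R^{d\times\nu d}$ has squared Frobenius norm at most $\nu d$. The $2n\nu(m+d)^2$ profile entries are linear functionals of $\mathbf A$ of norm at most one. We record the cell of $\mathbf A$ from Fact A, which determines them to within $\eta$. The logarithm of the number of cells is $O(\nu d\log(nmd\nu)/\eta^2)$.

*Step 2: sparse coefficients.* Put $k=\lceil1/\eta\rceil$. Let $\Lambda_k$ be the set of averages of $k$ coefficient vectors, each of which is zero or a signed basis vector. For each input and each $\lambda\in\Lambda_k$,

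$$\sum_{A,u}\lambda_{A,u}Au=\mathbf Av,\qquad v=\Big(\sum_u\lambda_{A,u}u\Big)_{A\in\mathcal A}.$$

These vectors $v$ form a set $\mathcal V$ that does not depend on $\theta$, with $|\mathcal V|\le2n(2\nu(m+d)+1)^k$. They satisfy $\|v\|\le1$ and $\|\mathbf Av\|\le1$.

For a uniform row index $i$, the variable $\sqrt d\,|(\mathbf Av)_i|$ has mean $\|\mathbf Av\|_1/\sqrt d$ and second moment at most one. By Chebyshev's inequality, an average of $4k$ copies is within $\sqrt\eta$ of the mean with probability at least $3/4$. By Hoeffding's inequality, the median of $b$ such averages fails with probability at most $e^{-b/8}$.

Let $b$ be the least odd integer exceeding $8\log|\mathcal V|$. For each $\theta$, some list of $4kb$ rows then succeeds for all $v\in\mathcal V$. Record these rows, each rounded to a $\sqrt{\eta/d}$-net of the ball of radius $\sqrt\nu$ in $\mathbb R^{\nu d}$. The record determines each $\|\mathbf Av\|_1/\sqrt d$ to within $2\sqrt\eta$. The logarithm of the number of records is at most

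$$4kb\,\nu d\log\big(3\sqrt{\nu d/\eta}\big)=O\big(\nu d\,\eta^{-2}\log^2(nmd\nu/\eta)\big).\tag{6}$$

From now on, let $\theta,\theta'$ have the same records in both steps, and let $X$ be one of the inputs. On $\Lambda_k$ we have $|H_{\theta,X}-H_{\theta',X}|\le4\rho\sqrt\eta\le4\eta$.

*Step 3: all coefficients.* Given $\|\lambda\|_1\le1$, draw the basis vector indexed by $(A,u)$, with the sign of $\lambda_{A,u}$, with probability $|\lambda_{A,u}|$. Draw zero with the remaining probability. Let $\hat\lambda\in\Lambda_k$ be the average of $k$ independent draws. At either parameter,

$$\mathbb E\Big\|\sum_{A,u}(\lambda-\hat\lambda)_{A,u}Au\Big\|\le k^{-1/2}.$$

Since $\epsilon\|\cdot\|_1\le\rho\|\cdot\|$, it follows that

$$|H_{\theta,X}(\lambda)-H_{\theta',X}(\lambda)|\le4\eta+2\rho k^{-1/2}\le6\eta.\tag{7}$$

*Step 4: transferring an attack.* Write $A'$ for the value of $A$ at $\theta'$, and let $\|z\|_\infty\le\epsilon$. The minimax theorem and (7) give

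$$\min_{\|z'\|_\infty\le\epsilon}\max_{A,u}|\langle z,Au\rangle-\langle z',A'u\rangle|=\max_{\|\lambda\|_1\le1}\Big[\Big\langle z,\sum_{A,u}\lambda_{A,u}Au\Big\rangle-H_{\theta',X}(\lambda)\Big]\le6\eta.$$

Apply this to each token of an admissible $Z$, obtaining an admissible $Z'$. A perturbed profile entry between two tokens equals

$$x_t^\top Ax_s+\langle z_t,Ax_s\rangle+\langle z_s,A^\top x_t\rangle+z_t^\top Az_s .$$

Entries involving basis vectors have the same form with some terms absent. Thus

$$\|\mathsf G(\theta,X+Z)-\mathsf G(\theta',X+Z')\|_\infty\le\eta+12\eta+2\rho^2\le15\eta .$$

By Lemma 4.1 and symmetry, $|\mu_\theta(X,y)-\mu_{\theta'}(X,y)|\le30\Gamma\eta$.

Take $\eta=r/(30\Gamma)$, which is allowed when $r\ge30\Gamma\rho^2$. One representative per record gives an $r$-cover. For $r\ge1/n$, Step 1 and (6) give the stated size. ∎

### A.3 Proof of Theorem 4.4

The first inequality is Lemma 3.3(a). Put $r_0=\max\{\Gamma_1\rho^2,1/n\}$. Lemma 4.3 gives

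$$\int_{r_0}^\infty\sqrt{\log\mathcal N(r)}\,dr\le B^{CL}\sqrt d\log^2(nmd),\qquad\int_{1/n}^{r_0}\sqrt{\log\mathcal N(r)}\,dr\le B^{CL}\rho^2d\sqrt{\log(2+n)}.$$

Apply Lemma 3.3(b) with $a=r_0$ and with $a=1/n$. The smaller of the two bounds gives (1).

For (2), the claim is trivial if $\gamma<2/n$. Otherwise $\gamma/2\ge r_0$ when $C$ is large enough, and we combine Lemma 3.3(c) with Lemma 4.3(ii). ∎

## Appendix B: Proofs of the Lower Bounds

All inputs in this appendix have label $1$. We call $X^1,\dots,X^N$ *robustly $\tau$-shattered* if, for every $\varsigma\in\{\pm1\}^N$, some $\theta$ satisfies $\varsigma_i\mu_\theta(X^i,1)\ge\tau$ for all $i$.

**Lemma B.1.** *If $N$ inputs are robustly $\tau$-shattered, then*
$$\sup_S\mathfrak R_S(\widetilde\ell\circ\mathcal G)\ge\tfrac14\min\{1,\tau/\gamma\}\min\{1,\sqrt{N/n}\}.$$

*Proof.* Put $N'=\min\{N,n\}$ and $g=\min\{1,\tau/\gamma\}$. Form a sample from $N'$ of the inputs, each repeated at least $n/(2N')$ times. Let $S_i$ be the sum of the Rademacher signs on the copies of input $i$.

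Choose $\varsigma_i=-1$ exactly when $S_i>0$. The loss is then $1$ if $S_i>0$, and at most $1-g$ otherwise. So the signed sum of losses is at least $(1-g)\sum_iS_i+g\sum_i(S_i)_+$. By Khintchine's inequality, its expectation is at least $g\sqrt{nN'}/4$. ∎

### B.1 A gadget from proofs of proximity

We use three published results.

- **Codes** [Spielman, 1996]. There are encodings $\mathrm{Enc}:\{0,1\}^k\to\{0,1\}^{O(k)}$ with constant relative distance and circuits of size $O(k)$. We prepend the message to each codeword, which preserves these properties.
- **Assignment testers** [Dinur, 2007, building on Ben-Sasson and Sudan, 2008]. There are absolute constants $q,c,C$ with the following property. Every Boolean circuit of size $s\ge2$ has a list of $O(s\log^Cs)$ constraints, each reading at most $q$ bits of the input and of an auxiliary proof. An accepted input has a proof satisfying all constraints. If an input is at relative distance at least $\Delta$ from all accepted inputs, every proof violates at least a fraction $c\Delta$ of them.
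- **Sign matrices** [Vershynin, 2018, Theorem 4.4.5]. An $a\times b$ matrix of independent uniform signs has norm $O(\sqrt{a+b})$ with probability at least $3/4$.

The idea is to store codewords in the weights and let the input select one message bit. The adversary then tries to supply a proof that this bit equals one.

**Lemma B.2.** *There are absolute constants $\delta_0\in(0,1/2)$ and $C$ with the following property. For all large $d$, there are an integer $p\in[d/8,d/4]$ and $N\ge d^2/\log^Cd$ unit vectors $a_1,\dots,a_N\in\mathbb R^p$. For every $\varsigma\in\{\pm1\}^N$ there are $p\times p$ matrices $H_1,H_2$ of norm at most $C$ such that*
$$\Phi_i:=\max_{z\in[-1,1]^p}p^{-1/2}\big\|(H_1a_i+p^{-1/2}H_2z)_+\big\|_1$$
*equals $1$ when $\varsigma_i=-1$ and is at most $1-2\delta_0$ when $\varsigma_i=1$.*

*Proof.* **The constraints.** A circuit of size $O(k)$ accepts exactly the pairs $(\mathrm{Enc}(y),\mathrm{Enc}(y'))$ for which $y$ and $y'$ have a one in a common position. Apply the assignment tester to this circuit. If $y_l=0$, the input $(\mathrm{Enc}(y),\mathrm{Enc}(e_l))$ is at constant relative distance from every accepted pair. So the largest satisfiable fraction of constraints on this input is $1$ if $y_l=1$, and at most $1-2\delta_0$ if $y_l=0$.

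Take $k=\lfloor d/\log^Cd\rfloor$ with $C$ large. Repeat the whole list until its length $J$ satisfies $p:=2^{4q}J\in[d/8,d/4]$.

**The slots.** Represent bits by signs. Pad each constraint so that it reads exactly $q$ bits from each codeword and $q$ bits from the proof. Replace each occurrence of a bit $\beta$ of the first codeword by a pair $(r,r\beta)$, where $r$ is a masking sign, and let the constraint use the product of the pair.

Each constraint $\omega$ now has $4q$ private slots $v_\omega$. We group all slots by their source as $v=(v^{(1)},v^{(2)},v^{(3)})\in\mathbb R^{2qJ}\times\mathbb R^{qJ}\times\mathbb R^{qJ}$. Define

$$F(v)=\frac1J\sum_\omega\ \sum_{b\in\{\pm1\}^{4q}\text{ satisfying }\omega}\Big(1+\frac{\langle b,v_\omega\rangle-4q}2\Big)_+=\frac1J\|(Hv+h)_+\|_1 .$$

At a sign vector, each summand equals $\mathbb 1\{v_\omega=b\}$, so $F$ is the fraction of satisfied constraints. The matrix $H$ has at most $p$ rows and, after reordering columns, is block diagonal with bounded blocks. Hence $\|H\|=O(1)$ and $\|h\|=O(\sqrt J)$.

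Let $E$ be the orthogonal projection on $\mathbb R^{qJ}$ that averages the slots belonging to the same proof bit. As $z$ ranges over the cube, $Ez$ ranges over all consistent proofs with values in $[-1,1]$. Since $F$ is convex, $\max_zF(v^{(1)},v^{(2)},Ez)$ is attained at a Boolean proof. It therefore equals the largest satisfiable fraction.

**Storing the signs.** Index the points by $i=(j,l)\in[J]\times[k]$, so that $N=Jk$. Let $v^{(2)}(l)$ be the slots filled from $\mathrm{Enc}(e_l)$, and put

$$a_{(j,l)}=\tfrac1{\sqrt3}\big(1,\ e_j,\ v^{(2)}(l)/\sqrt{qJ}\big).$$

Given $\varsigma$, let $y^j_l=1$ exactly when $\varsigma_{(j,l)}=-1$. Let column $j$ of a matrix $Y$ be the slots $v^{(1)}$ filled from $\mathrm{Enc}(y^j)$. With independent uniform masks, $Y$ splits into two $qJ\times J$ matrices, each of which has independent uniform signs. So some choice of masks gives $\|Y\|=O(\sqrt J)$. Set

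$$H_1(u_0,u_1,u_2)=\frac{\sqrt{3p}}J\Big(u_0h+H\big(Yu_1,\sqrt{qJ}\,u_2,0\big)\Big),\qquad H_2z=\frac pJH(0,0,Ez),$$

and pad all dimensions to $p$. Both matrices have norm $O(1)$. Moreover $\Phi_{(j,l)}=\max_zF(Ye_j,v^{(2)}(l),Ez)$, which proves the claim. ∎

### B.2 Proof of Theorem 4.6

**Amplification.** Take $W_C=2\alpha_0^{-2}e_1e_1^\top$ in every block. After the first block, take $W_V=e_1e_1^\top$ and $W_{QK}=0$. Let the first score read coordinate one, and let all other scores be zero.

Suppose that the first attention and value map send token $t$ to $o_te_1$, with $\tau\le\varsigma o_t\le1$ for all $t$ and some sign $\varsigma$. On $[-1,1]e_1$, the rest of a block preserves the sign and maps magnitude $x$ to a magnitude in $[\min\{1,2x\},1]$. Later attention steps only average. Hence

$$\varsigma\,M(f_\theta,1)\ge\min\{1,2^L\tau\}.\tag{8}$$

Each input below has $m/2$ copies of a "plus" token and $m/2$ copies of a "minus" token. If, for some query, every logit of one group exceeds every logit of the other by at least $g\ge0$, the total attention weights of the groups differ by at least $\tanh(g/2)$.

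**First term.** Let $N=\lfloor(d-1)/2\rfloor$. Input $i$ uses the tokens $\frac14(\pm1,e_i,\pm e_i)\in\mathbb R\times\mathbb R^N\times\mathbb R^N$. In the first block, take $W_V=e_1e_1^\top$ and

$$x^\top W_{QK}x'=\sum_j\varsigma_jx^{(2)}_jx'^{(3)}_j,$$

where superscripts denote blocks of coordinates. The clean logit gap between plus and minus tokens is $\varsigma_i/8$. A perturbation changes it by at most $4\rho$. For small $c_0$ we therefore have $\varsigma_io_t\ge\frac14\tanh(1/32)-\epsilon\ge c$. By (8), these $N$ inputs are robustly $c$-shattered.

**Second term.** Use Lemma B.2. Write a token as $x=(x_{\rm sgn},x_{\rm one},x_a,x_z,x_v)\in\mathbb R\times\mathbb R\times(\mathbb R^p)^3$, padded to dimension $d$. Input $i$ uses the tokens $\frac14(\pm1,1,\pm a_i,0,0)$. Define linear maps and a bilinear form by

$$T(x)=p^{-1/2}\Big(2x_{\rm one}\mathbf 1+\frac{x_v}{2\epsilon}\Big),\qquad V(\Delta)=2H_1\Delta_a+p^{-1/2}H_2\frac{\Delta_z}{2\epsilon},$$

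$$\mathfrak B(x,\Delta)=\langle T(x),V(\Delta)\rangle-8(1-\delta_0)\,x_{\rm one}\Delta_{\rm sgn}.$$

Since $p\ge d/8$, both maps have norm $O(1/\rho)$. So $\mathfrak B$ has norm at most $C_1/\rho^2$ for an absolute constant $C_1$. In the first block, take

$$x^\top W_{QK}x'=-\frac{\rho^2}{C_1}\mathfrak B(x,x'),\qquad W_Vx=(x_{\rm sgn}+4\epsilon x_{\rm one})e_1 .$$

Both matrices have norm at most $2$.

Let $x$ be any perturbed query, and let $\Delta$ be a perturbed plus token minus a perturbed minus token. The logit gap is $-\rho^2\mathfrak B(x,\Delta)/C_1$. We have $x_v=\epsilon v$ and $\Delta_z=2\epsilon z$ for some $v,z\in[-1,1]^p$. If the other blocks are unperturbed, then

$$\mathfrak B(x,\Delta)=p^{-1/2}\Big\langle\frac{\mathbf 1+v}2,\ H_1a_i+p^{-1/2}H_2z\Big\rangle-(1-\delta_0).$$

The maximum over $v,z$ is $\Phi_i-1+\delta_0$. The vectors $T(x)$ and $V(\Delta)$ have norm $O(1)$, and perturbing the other blocks moves them by $O(\rho)$. The last term of $\mathfrak B$ moves by $O(\epsilon)$. So $\mathfrak B$ changes by at most $\delta_0/2$ when $c_0$ is small.

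- *Case $\varsigma_i=1$.* Under every perturbation, all logit gaps are at least $\delta_0\rho^2/(2C_1)$. The values of plus and minus tokens are at least $\pm\frac14-4\epsilon^2$, respectively. Since $\epsilon^2=\rho^2/d$ and $d$ is large,
$$o_t\ge\tfrac14\tanh\big(\delta_0\rho^2/(4C_1)\big)-4\epsilon^2\ge c\rho^2.$$
- *Case $\varsigma_i=-1$.* Take maximizers $v,z$. Give every token $x_v=\epsilon v$, give plus and minus tokens $x_z=\pm\epsilon z$, and lower every $x_{\rm sgn}$ by $\epsilon$. The last change leaves $\Delta$ unaffected. The values are exactly $\pm\frac14$ and all gaps equal $-\delta_0\rho^2/C_1$. Hence $o_t\le-c\rho^2$.

In both cases $|o_t|\le1$. By (8), at least $d^2/\log^Cd$ inputs are robustly $\min\{1,c2^L\rho^2\}$-shattered.

Part (a) follows by applying Lemma B.1 to both constructions and averaging the two bounds. For (b), take the uniform distribution on the second set of inputs. A sample of the stated size contains at most half of them. Choose $\varsigma_i=1$ on the sampled inputs and $\varsigma_i=-1$ on the rest. ∎

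### B.3 Proof of Proposition 4.8

With one token, attention is the identity. Use the inputs $(x_{\rm one},x_a,x_z)=\frac14(1,a_i,0)$ from Lemma B.2, the same readout as above, and

$$W_Vx=\frac\rho{C_2}\Big(4H_1x_a+p^{-1/2}H_2\frac{x_z}\epsilon,\ 4x_{\rm one}\Big),\qquad W_C(u,u_0)=\frac{(1-\delta_0)u_0-p^{-1/2}\langle\mathbf 1,u\rangle}2\,e_1 .$$

For a large absolute constant $C_2$, both matrices have norm at most one, so the projections are inactive. ReLU is idempotent, and therefore

$$\mu_\theta(X^i,1)=\frac\rho{2C_2}\big(1-\delta_0-\Phi_i+O(\rho)\big).$$

For small $c_0$, the inputs are robustly $c\rho$-shattered. Apply Lemma B.1. ∎

## Appendix C: Proof of Theorem 4.9

Here $O(\cdot)$ may depend on $m$ and $L$. Fix $2n$ labelled inputs and $\eta\in(0,1]$ such that $\eta^{-2}$ is an integer. We again transfer attacks between networks with equal records, and this time we also preserve the quadratic terms.

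**Stored tuples.** Consider tuples $Y=(y_1,\dots,y_m)$ of vectors in the unit ball. Call $Y$ *flat* at $\theta$ if $\|Ay_t\|_\infty\le\eta$ for all $A\in\mathcal A$ and all $t$. Its *type* is the array $(y_t^\top Ay_s)$, rounded down to multiples of $\eta$. Two tuples $Y,\bar Y$ are *separated* if $|\langle y_t,\bar y_t\rangle|\le\eta^2$ for all $t$.

For each $\theta$ and each type, greedily list pairwise separated flat tuples of that type, allowing repeats. Stop when nothing can be added or when the list has $\eta^{-2}$ entries. In the latter case, call the list *full*. Padding with zero vectors, we obtain $s_0=s_0(\eta,m,L)$ stored vectors. The *generators* of an input are its atoms and these stored vectors.

**Records.** Put $k=\lceil m/\eta^4\rceil$. Record which lists are full. Also record a cell that determines, to within $4^{-k}\eta$, all numbers $g^\top A_1\cdots A_j\bar g$, where $j\le2k+1$, each $A_i\in\mathcal A$, and $g,\bar g$ are generators of one input.

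To count the cells, let $D$ be the identity matrix with the stored vectors appended as columns. The numbers above are fixed linear functionals, of norm at most one, of the matrices $D^\top A_1\cdots A_jD$. Each such matrix has Frobenius norm at most $(1+s_0)\sqrt d$. By Fact A, the logarithm of the number of records is at most $C(\eta,m,L)\,d\log(nd)$.

**Decomposing an attack.** Let $\theta,\theta'$ have the same record. Let $X$ be one of the inputs, and let $\|z_t\|\le\rho$ for all $t$. We write $z_t=a_t+y_t$ by an energy argument in the style of Frieze and Kannan [1999].

Start with $a_t=0$ and $y_t=z_t$. Suppose that $|\langle y_t,v\rangle|>\eta^2$ for some $v=Ag$, where $g$ is a generator or one of the current $a_s$. Then move $\langle y_t,v\rangle v$ from $y_t$ to $a_t$, and repeat.

Throughout, $\|y_t\|\le1/2$ and $\|a_t\|\le1$, so $\|v\|\le1$. Each move lowers $\sum_t\|y_t\|^2$ by at least $\eta^4$, so there are at most $k$ moves. Consequently, each $a_t$ is a linear combination of vectors $A_1\cdots A_jg$, with $j\le k$, $g$ a generator, and coefficients of $\ell_1$ norm at most $2^k$.

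At termination, $Y$ is flat and separated from every stored tuple. The list of its type must therefore be full at $\theta$, and hence also at $\theta'$.

**Transferring the attack.** Define $a'_t$ by the same linear combination, evaluated at $\theta'$. By the record, each number $g^\top A\bar g$, with $g,\bar g$ among the atoms and the $a_t$, differs from its primed counterpart by at most $\eta$. In particular, $\|a_t'\|^2\le2$.

Let $Y^1,\dots,Y^{\eta^{-2}}$ be the full list at $\theta'$ of the type of $Y$. For each $t$, the Gram matrix of $(y_t^i)_i$ has norm at most $2$. So $\sum_i\langle y^i_t,v\rangle^2\le2\|v\|^2$ for every $v$. Summing over $t$ and over the $2m\nu$ vectors $A'x_s$ and $A'a_s'$, we find a listed tuple $Y'$ whose inner products with all these vectors are $O(\eta)$.

Put $z_t'=a_t'+y_t'$, and expand the two perturbed profiles.

- Terms containing no $y$-vector agree to within $\eta$, by the record.
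- Terms containing two $y$-vectors agree to within $\eta$, because the types are equal.
- Mixed terms are $O(\eta)$ on both sides, by termination, the choice of $Y'$, and flatness.

So the profiles agree to within $O(\eta)$. The same expansion gives $\|z'_t\|^2\le\rho^2+O(\eta)$. Projecting each $z_t'$ onto the ball of radius $\rho$ makes the attack admissible and changes the profile by $O(\sqrt\eta)$.

By Lemma 4.1 and symmetry, the Euclidean robust margins of $\theta$ and $\theta'$ differ by $O(\Gamma\sqrt\eta)$. Choose $\eta=\eta(m,L,B,\gamma)$ to make this at most $\gamma/2$. The Euclidean robust margins then have a $\gamma/2$-cover of logarithmic size at most $C(m,L,B,\gamma)\,d\log(nd)$. Lemma 3.3(c), which holds for any class of margin functions, completes the proof. ∎
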